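\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spec}{spec}

\begin{document}
\title[Impulsive relaxation of fractional control systems]{Impulsive relaxation of Hilfer fractional control systems: an implicit jump law without commutativity}
\author{Claude}
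\date{Autonomous unpublished manuscript}

\begin{abstract}
A semilinear Hilfer evolution system of positive type, the Caputo case included, is driven through state-dependent fields by inputs of bounded variation. The impulsive system that arises when the inputs concentrate is identified. In contrast with the integer order theory, it involves no graph completion, even if the fields do not commute. The system is shown to be uniformly stable over all admissible inputs if and only if each single impulse is stable. In that case the impulsive trajectories form exactly the closure of the ordinary ones, their jumps obey the implicit law $y^+=y^-+\Phi(y^+)\Delta w$, and an optimal impulsive control exists with no infimum gap. For bilinear systems, an explicit spectral condition is necessary and sufficient for the impulsive limits to exist.
\end{abstract}
\maketitle

\section{Introduction}

A minimizing sequence of controls can fail to converge in two ways: it can oscillate, or it can concentrate. Oscillation leads to relaxed controls \cite{Warga-book}. Concentration leads to impulses, and this is how impulsive systems of integer order were derived by Rishel \cite{Rishel} and Warga \cite{Warga-65}. For the system $\dot y=g(y)+\Phi(y)\dot w$, Bressan and Rampazzo \cite{BR88,BR91} showed that a jump of $w$ determines the jump of $y$ when the columns of $\Phi$ commute. Otherwise one must also prescribe the path that $w$ follows during the jump, called a graph completion. The later theory of limit solutions and infimum gaps rests on this construction, see \cite{AR,MPR}.

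For fractional systems, the relaxation of oscillating controls was studied by Liu \textit{et al.} \cite{Liu} and Debbouche \textit{et al.} \cite{DNT}, among others. Raghavan and Sukavanam \cite{RS}, whose paper is the starting point of this one, treated Hilfer systems with impulses. There the impulses are part of the data. They occur at fixed times $t_i$, and each adds a term $S_{\mu,\nu}(t-t_i)\phi_i(t_i^-,x(t_i^-))$ to the mild solution.

What an impulse should mean for an equation with memory is, however, disputed. Fe\v{c}kan \textit{et al.} \cite{FZW} keep the lower limit of the derivative fixed and obtain a formula of the kind just described. Others restart the derivative at each impulse; see \cite{WAZN,AHO} for the debate. Recently Webb \cite{Webb} has contested the integral equation of \cite{FZW} by means of counterexamples. Relaxation offers a test that does not depend on conventions: impulsive trajectories should be limits of ordinary ones. To the best of our knowledge, these limits have not been determined for state-dependent impulses. Nakagawa \cite{Nakagawa} solves a scalar linear equation with additive Dirac forcing, and leaves aside pulses of finite width and state dependence. Irregular multiplicative inputs are treated in Besov and H\"older classes by Pr\"omel and Trabs \cite{PT} and by Zhang and Yin \cite{ZY}. The global theorem of \cite{ZY} corresponds to inputs whose H\"older exponent exceeds half the order of the equation, and so excludes jumps.

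This paper determines the limits for every order $0<\mu<1$ and every type $0<\nu\le1$. Put $\gamma=1-\nu(1-\mu)$. Without drift, the limit equation for the quantity $y$ that jumps is
\begin{equation}\label{eq:intro}
y(t)=x_0+\int_{[0,t)}\left[\frac{\sin\pi\gamma}{\pi}\int_0^1\frac{\Phi\big(y(s+\theta(t-s))\big)}{\theta^{\gamma}(1-\theta)^{1-\gamma}}\,d\theta\right]dw(s).
\end{equation}
The main results, for semilinear evolution equations in a Banach space, are the following.
\begin{enumerate}[(1)]
\item The system is uniformly stable over all ordinary inputs of variation at most $K$ \emph{if and only if} every single impulse of size at most $K$ is stable (Theorem \ref{thm:freeze}). Theorem \ref{thm:criteria} gives explicit tests, which admit dissipative impulses of any size.
\item Under this condition the trajectory depends continuously on the measure $dw$ in the weak$^*$ topology, with no commutativity assumption. The impulsive trajectories are exactly the closure of the ordinary ones, and the relaxation theorem holds (Theorems \ref{thm:approx} and \ref{thm:relax}).
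\item The jumps obey the implicit law $y(\tau^+)=y(\tau^-)+\Phi(y(\tau^+))\Delta w(\tau)$ (Theorem \ref{thm:jump}). The customary solution formula agrees with the limit only if the impulse field stays constant along the trajectory (Remark \ref{rem:usual}).
\item For driftless bilinear systems in finite dimension, $\Phi(y)c=B(c)y$, the limits exist for all inputs and initial states \emph{if and only if} no admissible $B(c)$ has an eigenvalue in
\begin{equation}\label{eq:Z}
\cZ_\gamma=\left\{\frac{\Gamma(1-\gamma)\Gamma(1+z)}{\Gamma(1-\gamma+z)}:\ \re z\ge0\right\}
\end{equation}
(Theorem \ref{thm:bilinear}).
\end{enumerate}
Statement (2) is false for the Riemann--Liouville type $\nu=0$. Theorem \ref{thm:cross} describes how graph completions reappear as $\gamma\to1$.

The difficulty is that an impulse exerts a force of size $t^{-\gamma}$, which is critical for the scaling of the equation. Neither a short time interval nor an exponential weight makes it small, so the usual fractional Gronwall argument fails. In the variable $\log t$, one impulse is a dynamical system running for an infinite time. The key observation is that all past impulses together act as one impulse whose size has bounded variation in this variable. The method of frozen coefficients, familiar from slowly varying systems \cite{Desoer}, can then be applied. The linear operator of one impulse is a cordial Volterra operator, whose spectrum is known from the work of Vainikko \cite{Vainikko}. The dissipative case uses an inequality of a kind that is standard for accretive Volterra equations \cite{Gripenberg}.

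Section 2 sets up the original and the relaxed problem, and Section 3 collects definitions and basic estimates. Section 4 contains the stability theory of the original system. The relaxed system is studied in Section 5, and Section 6 gives examples.

\section{Problem formulation}

Let $J=[0,T]$, $0<\mu<1$, $0<\nu\le1$ and
\[
\lambda=\mu+\nu-\mu\nu,\qquad \gamma=1-\nu(1-\mu).
\]
Then $\mu\le\gamma<1$ and $\lambda+\gamma=1+\mu$. The original system $(P_o)$, in a real Banach space $E$, is
\begin{equation}\label{eq:Po}
\left\{\begin{array}{l}
D^{\mu,\nu}_{0+}x(t)=Ax(t)+g(t,x(t),u(t))+\Phi(y(t))\,{}^{C}\!D^{\gamma}_{0+}w(t),\quad t\in J,\\[2pt]
y=I^{1-\lambda}x,\qquad y(0)=x_0.
\end{array}\right.
\end{equation}
The control $u$ belongs to the set $U_o$ of measurable maps from $J$ to a compact metric space $\Lambda$. The input $w:J\to\R^m$ is absolutely continuous, with $w(0)=0$, $\dot w(t)\in\cC$ and $\int_J|\dot w|\le K$. Here $\cC$ is a closed convex cone and $K>0$. The set of the measures $\dot w\,dt$ is denoted by $\Sigma_o$, and $\cC_K=\{c\in\cC:|c|\le K\}$.

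As in \cite{RS}, the quantity that jumps is $y$, and in the Caputo case $\nu=1$ it is the state itself. The form of the input is dictated by the identity $D^{\mu,\nu}_{0+}x={}^{C}\!D^\gamma_{0+}y$. If $A=0$, $g=0$ and $\Phi$ is the identity, then $y=x_0+w$. Thus the forces that make $y$ nearly jump are precisely the forces ${}^{C}\!D^\gamma_{0+}w$ with $w$ close to a step.

The following hypothesis is in force throughout the paper.

\begin{hypothesis}${}$
\begin{enumerate}
\item[$H(A)$] $A$ generates a compact $C_0$-semigroup $Q(t)$ with $\|Q(t)\|\le M$.
\item[$H(g)$] $g:J\times E\times\Lambda\to E$ is measurable in $t$, continuous in $(x,\eta)$ and $L_0$-Lipschitz in $x$, and $\|g(t,0,\eta)\|\le L_0$.
\item[$H(\Phi)$] $\Phi:E\to L(\R^m,E)$ is Lipschitz with constant $L>0$.
\end{enumerate}
\end{hypothesis}

By $H(A)$ the space $E$ is separable. In finite dimension one may take $A=0$, $M=1$ and include the linear term in $g$.

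Let $U_r$ be the set of measurable maps $v$ from $J$ to the probability measures on $\Lambda$. It contains $U_o$ through $u\mapsto\delta_{u(\cdot)}$. Let $\Sigma_r$ be the set of all $\cC$-valued Borel measures $\sigma$ on $J$ with $|\sigma|(J)\le K$. Put
\[
G(t,x)v=\int_\Lambda g(t,x,\eta)\,v(d\eta),\qquad \xi_\sigma(t)=\frac1{\Gamma(1-\gamma)}\int_{[0,t)}(t-s)^{-\gamma}\sigma(ds).
\]
For $(v,\sigma)\in U_r\times\Sigma_r$, the relaxed impulsive system $(P_r)$ is
\begin{equation}\label{eq:Pr}
\left\{\begin{array}{l}
D^{\mu,\nu}_{0+}x(t)=Ax(t)+G(t,x(t))v(t)+\Phi(y(t))\,\xi_\sigma(t),\quad t\in J,\\[2pt]
y=I^{1-\lambda}x,\qquad y(0)=x_0,
\end{array}\right.
\end{equation}
understood in the mild sense of Definition \ref{def:mild}. On $U_o\times\Sigma_o$ it reduces to \eqref{eq:Po}. The cost of a process is
\begin{equation}\label{eq:cost}
\mathcal J=\int_0^T\!\!\int_\Lambda\mathcal L(t,x(t),y(t),\eta)\,v(t)(d\eta)\,dt+\kappa_0|\sigma|(J),\qquad\kappa_0\ge0.
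\end{equation}
Its infima over the processes of $(P_o)$ and $(P_r)$ are denoted by $m_o$ and $m_r$.

\section{Key aspects and basic definitions}

Functions on $J$ are extended by zero to negative times. Let $\cX$ be the space of bounded Borel maps $J\to E$, and $\|y\|_t=\sup_{0\le s\le t}\|y(s)\|$. The letter $C$ denotes constants that do not depend on the controls.

\begin{definition}[\cite{Hilfer}]
For $a>0$ let $k_a(t)=t^{a-1}/\Gamma(a)$ if $t>0$, and $k_a(t)=0$ otherwise. The fractional integral of a function or a measure is $I^af=k_a*f$, and $I^0$ is the identity. The Caputo and Hilfer derivatives are
\[
{}^{C}\!D^\gamma_{0+}=I^{1-\gamma}\frac d{dt},\qquad D^{\mu,\nu}_{0+}=I^{\nu(1-\mu)}\frac d{dt}I^{1-\lambda}.
\]
\end{definition}

Let $\varpi_\mu$ be the Mainardi--Wright probability density on $(0,\infty)$, whose $j$th moment is $\Gamma(1+j)/\Gamma(1+\mu j)$. Following \cite{GT}, set
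\begin{equation}\label{eq:Q}
Q_\mu(t)=\mu t^{\mu-1}\int_0^\infty\theta\,\varpi_\mu(\theta)Q(t^\mu\theta)\,d\theta,\qquad Q_a=I^{a-\mu}Q_\mu\quad(\mu\le a\le1).
\end{equation}
The Laplace transform of $Q_\mu$ is $(s^\mu-A)^{-1}$, and $Q_\lambda$ is the operator $S_{\mu,\nu}$ of \cite{GT,RS}.

\begin{definition}\label{def:mild}
A pair $(x,y)\in L^1(J,E)\times\cX$ is a mild solution, or trajectory, for $(v,\sigma)$ if, with $F=G(\cdot,x)v+\Phi(y)\xi_\sigma$,
\begin{align}
x(t)&=Q_\lambda(t)x_0+(Q_\mu*F)(t)\quad\text{for almost every }t\in J,\label{eq:x}\\
y(t)&=Q_1(t)x_0+(Q_\gamma*F)(t)\quad\text{for every }t\in J.\label{eq:y}
\end{align}
\end{definition}

Here $Q_1(0)=I$. Equation \eqref{eq:y} is $I^{1-\lambda}$ applied to \eqref{eq:x}, so it only selects a representative of $I^{1-\lambda}x$.

\begin{lemma}\label{lem:kernel}
One has $Q_a=k_aR_a$, where $\|R_a(t)\|\le M$ and $R_a$ is strongly continuous on $[0,\infty)$ with $R_a(0)=I$. For $t>0$, $R_a(t)$ is compact and norm continuous. For $e\in D(A)$, $\|R_a(t)e-e\|\le Ct^\mu\|Ae\|$. Convolution with $Q_a$ is a compact operator on $L^1(J,E)$.
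\end{lemma}

\begin{proof}
By \eqref{eq:Q}, $R_\mu(t)$ is the average of $Q(t^\mu\theta)$ against the probability measure $\Gamma(1+\mu)\theta\varpi_\mu(\theta)d\theta$. For $a>\mu$, $R_a(t)$ is the average of $R_\mu(ts)$ against the beta distribution with parameters $\mu$ and $a-\mu$. So each $R_a(t)$ is an average of $Q(t^\mu\theta)$ against a fixed probability measure on $(0,\infty)$ with finite mean, and it inherits the stated properties from $Q$.

It follows that $Q_a$ is a limit, in $L^1$ for the operator norm, of finite sums $\sum\chi_j(t)C_j$ with $\chi_j\in C_c(0,T)$ and $C_j$ compact. Convolution with such a sum is compact by the Arzel\`a--Ascoli theorem.
\end{proof}

The generalized arcsine law on $(0,1)$ is the probability measure
\[
\beta(d\theta)=k_\gamma(1-\theta)k_{1-\gamma}(\theta)\,d\theta=\frac{\sin\pi\gamma}{\pi}\,\theta^{-\gamma}(1-\theta)^{\gamma-1}d\theta .
\]
For $t>0$ put $\cB f(t)=\int f(\theta t)\beta(d\theta)=I^\gamma(k_{1-\gamma}f)(t)$. Let $b\in L^1(0,\infty)$ be the density of $-\log\theta$ under $\beta$. Its Laplace transform is
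\[
\hat b(z)=\int_0^1\theta^z\beta(d\theta)=\frac{\Gamma(1-\gamma+z)}{\Gamma(1-\gamma)\Gamma(1+z)},\qquad\re z>\gamma-1,
\]
so that $\cZ_\gamma=\{1/\hat b(z):\re z\ge0\}$.

For a finite $\R^m$-valued measure $\sigma$ and $y\in\cX$, define $\cT_\sigma y=Q_\gamma*(\Phi(y)\xi_\sigma)$. This is linear in $\sigma$. By Fubini's theorem,
\begin{equation}\label{eq:T}
\cT_\sigma y(t)=\int_{[0,t)}\int_0^1R_\gamma\big((1-\theta)(t-s)\big)\,\Phi\big(y(s+\theta(t-s))\big)\,\beta(d\theta)\,\sigma(ds).
\end{equation}
In particular, \eqref{eq:y} is \eqref{eq:intro} when $A=0$ and $g=0$.

\begin{lemma}\label{lem:T}${}$
\begin{enumerate}[\rm(i)]
\item $I^\gamma|\xi_\sigma|(t)\le|\sigma|([0,t))$, and
\[
\|\cT_\sigma y_1(t)-\cT_\sigma y_2(t)\|\le ML\,I^\gamma\big(\|y_1-y_2\|\,|\xi_\sigma|\big)(t).
\]
\item $\cT_\sigma y$ is bounded and left continuous, and it is continuous at each point that is not an atom of $\sigma$.
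\item For $0<\eps<1$,
\[
\int_{t-\eps}^tk_\gamma(t-r)|\xi_\sigma(r)|\,dr\le|\sigma|([t-\sqrt\eps,t))+|\sigma|(J)\,\beta((1-\sqrt\eps,1)).
\]
\item If $\sigma_n\to\sigma$ weakly$^*$, then $\xi_{\sigma_n}\to\xi_\sigma$ in the norm of $L^1(J,\R^m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $k_\gamma*k_{1-\gamma}=1$ and Lemma \ref{lem:kernel}.

For (ii), fix $s$. The inner integral in \eqref{eq:T} equals $\int_s^tQ_\gamma(t-r)\Phi(y(r))k_{1-\gamma}(r-s)\,dr$, and it is uniformly bounded. Splitting it at a point between $s$ and $t$ shows that it is continuous in $t>s$. Dominated convergence in $s$ gives (ii).

For (iii), use the substitution $r=s+\theta(t-s)$ that gave \eqref{eq:T}. If $s<t-\sqrt\eps$, then $r>t-\eps$ forces $\theta>1-\sqrt\eps$.

For (iv), let $\chi\in C_c(0,T)$. Then $\chi*\sigma_n\to\chi*\sigma$ pointwise and boundedly. Moreover $\|(k_{1-\gamma}-\chi)*\sigma_n\|_{L^1}\le\|k_{1-\gamma}-\chi\|_{L^1}|\sigma_n|(J)$, which can be made uniformly small, and the same holds for $\sigma$.
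\end{proof}

The next lemma eliminates $x$, which may be unbounded after an impulse if $\nu<1$.

\begin{lemma}\label{lem:D}
Let $(v,\sigma)\in U_r\times\Sigma_r$. For each $y\in\cX$, equation \eqref{eq:x} has a unique solution $x\in L^1(J,E)$. With $C_y=C(1+\sup_J\|\Phi(y)\|)$, it satisfies
\begin{equation}\label{eq:tail}
\|x\|_{L^1}\le C_y,\qquad\int_{t-\eps}^tk_\gamma(t-r)\|G(r,x(r))v(r)\|\,dr\le C_y\,\eps^\mu\quad(t\in J,\ \eps>0).
\end{equation}
The function $\cD y=Q_1x_0+Q_\gamma*(G(\cdot,x)v)$ is continuous, and
\begin{equation}\label{eq:D}
\|\cD y_1-\cD y_2\|_t\le C\,I^\mu d(t),\qquad\text{where }d(s)=\|y_1-y_2\|_s.
\end{equation}
\end{lemma}

\begin{proof}
The right side of \eqref{eq:x} is a contraction in $x$ for the norm $\int_Je^{-\rho t}\|x(t)\|dt$ if $\rho$ is large. Gronwall's lemma will be used in the following form, which is obtained by iteration: for nonnegative integrable functions,
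\begin{equation}\label{eq:gronwall}
f\le f_0+C_0I^\mu f\quad\Longrightarrow\quad f\le f_0+CI^\mu f_0.
\end{equation}
Note that $I^\mu|\xi_\sigma|\le I^\lambda|\sigma|$, and that $k_a\le Ck_\lambda$ on $J$ for $a\ge\lambda$. Hence \eqref{eq:x} and \eqref{eq:gronwall} give
\[
\|x\|+\|G(\cdot,x)v\|\le C_y\,I^\lambda(\delta_0+|\sigma|)\quad\text{almost everywhere}.
\]
The kernel $k_\lambda$ is nonincreasing on $(0,\infty)$. So for $s<t$ and $s'=\max\{s,t-\eps\}$,
\[
\int_{s'}^tk_\gamma(t-r)k_\lambda(r-s)\,dr\le k_{\gamma+\lambda}(t-s')\le k_{1+\mu}(\eps).
\]
This proves \eqref{eq:tail}. Cutting off the kernel $Q_\gamma$ near $0$ then shows that $\cD y$ is a uniform limit of continuous functions.

Finally, \eqref{eq:gronwall} gives $\|x_1-x_2\|\le CI^\mu(d\,|\xi_\sigma|)$. Since $d$ is nondecreasing,
\[
I^\gamma\|x_1-x_2\|\le CI^\mu I^\gamma(d\,|\xi_\sigma|)\le CK\,I^\mu d.
\]
The function $I^\mu d$ is also nondecreasing, and \eqref{eq:D} follows.
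\end{proof}

Thus trajectories correspond exactly to the solutions $y\in\cX$ of
\begin{equation}\label{eq:main}
(I-\cT_\sigma)y=\cD y.
\end{equation}
Every such $y$ is left continuous, and is continuous outside the atoms of $\sigma$.

\section{Original fractional control systems}

\begin{theorem}\label{thm:orig}
Let $v\in U_r$ and $\sigma\in\Sigma_o$. Then there is a unique trajectory, and $I-\cT_\sigma$ is a bijection of $\cX$.
\end{theorem}

\begin{proof}
Give $\cX$ the norm $\sup_Je^{-\rho t}\|y(t)\|$. By \eqref{eq:D}, $\cD$ has Lipschitz constant at most $C\rho^{-\mu}$. By Lemma \ref{lem:T}, that of $\cT_\sigma$ is at most
\[
ML\Big(Ke^{-\rho\eps}+\sup_t|\sigma|([t-\sqrt\eps,t))+K\beta((1-\sqrt\eps,1))\Big).
\]
Since $\sigma$ has no atoms, both constants are less than $1/2$ if first $\eps$ is small and then $\rho$ is large. The contraction principle gives both claims.
\end{proof}

These estimates degenerate when the inputs concentrate. The question is when they can be made uniform.

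\begin{definition}
Let $N\ge1$. A measure $\sigma$ is \emph{$N$-stable} if
\begin{equation}\label{eq:stable}
\|y_1-y_2\|_t\le N\,\|(I-\cT_\sigma)y_1-(I-\cT_\sigma)y_2\|_t\qquad(y_1,y_2\in\cX,\ t\in J).
\end{equation}
A vector $c\in\R^m$ is $N$-stable if $c\delta_0$ is $N$-stable. It is a \emph{stable impulse} if this holds for some $N$.
\end{definition}

By translation, an $N$-stable $c$ satisfies
\begin{equation}\label{eq:shift}
\sup_{(\tau,t]}\|y_1-y_2\|\le N\sup_{(\tau,t]}\|(I-\cT_{c\delta_\tau})y_1-(I-\cT_{c\delta_\tau})y_2\|\qquad(0\le\tau<t\le T).
\end{equation}
By Lemma \ref{lem:T}(i), every $c'$ with $2NML|c-c'|\le1$ is then $2N$-stable. Hence the stable impulses form an open set, and one constant $N$ serves on any compact subset of it.

\begin{hypothesis}
$H(S)$: Every $c\in\cC_K$ is a stable impulse.
\end{hypothesis}

\begin{theorem}\label{thm:freeze}
The following are equivalent.
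\begin{enumerate}[\rm(i)]
\item $H(S)$ holds.
\item There is $N$ such that every $\sigma\in\Sigma_r$ is $N$-stable.
\item There is $N$ such that every $\sigma\in\Sigma_o$ is $N$-stable.
\end{enumerate}
\end{theorem}

The proof uses the following description of the past. For $r>\tau$, the force produced by the restriction of $\sigma$ to $[0,\tau]$ equals $k_{1-\gamma}(r-\tau)c_\tau(r)$, where
\begin{equation}\label{eq:ctau}
c_\tau(r)=\int_{[0,\tau]}\Big(\frac{r-\tau}{r-s}\Big)^{\gamma}\sigma(ds).
\end{equation}
This is the force of one impulse at $\tau$, of variable size $c_\tau(r)$. If $\sigma\in\Sigma_r$, then $c_\tau(r)\in\cC_K$.

\begin{lemma}\label{lem:step}
Let $\sigma\in\Sigma_r$, let $c\in\cC_K$ be $N$-stable, and put $\alpha=1/(4NML)$. Suppose that $0\le\tau\le t_1<t_2\le T$ and
\[
|\sigma|((\tau,t_2))\le\alpha,\qquad|c_\tau(r)-c|\le\alpha\quad\text{for }t_1<r<t_2.
\]
For $y_1,y_2\in\cX$ put $d(t)=\|y_1-y_2\|_t$ and $H(t)=\|(I-\cT_\sigma)y_1-(I-\cT_\sigma)y_2\|_t$. Then
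\[
d(t_2)\le2NH(t_2)+(2+4NMLK)\,d(t_1).
\]
\end{lemma}

\begin{proof}
Let $\sigma'=\sigma-c\delta_\tau$, so that $|\sigma'|(J)\le2K$. By \eqref{eq:ctau}, for almost every $r\in(t_1,t_2)$,
\[
|\xi_{\sigma'}(r)|\le\alpha k_{1-\gamma}(r-\tau)+\int_{(\tau,t_2)}k_{1-\gamma}(r-s)\,|\sigma|(ds).
\]
The integral $I^\gamma$ of the right side is at most $2\alpha$. Splitting the integral in Lemma \ref{lem:T}(i) at $t_1$ therefore gives
\[
\|\cT_{\sigma'}y_1-\cT_{\sigma'}y_2\|_{t_2}\le ML\big(2Kd(t_1)+2\alpha d(t_2)\big).
\]
Since $I-\cT_{c\delta_\tau}=(I-\cT_\sigma)+\cT_{\sigma'}$, inequality \eqref{eq:shift} yields
\[
d(t_2)\le d(t_1)+NH(t_2)+2NMLK\,d(t_1)+\tfrac12d(t_2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:freeze}]
Clearly (ii) implies (iii).

\textbf{Step 1: (i) implies (ii).} Choose one $N$ for all $c\in\cC_K$, and let $\alpha$, $d$, $H$ be as in Lemma \ref{lem:step}. Fix $\sigma\in\Sigma_r$ and $t\in(0,T]$. Put $\tau_0=0$ and, while $\tau_j<t$,
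\[
\tau_{j+1}=\sup\{s\le t:|\sigma|((\tau_j,s))\le\alpha\}.
\]
Then $\tau_{j+1}>\tau_j$ and $|\sigma|((\tau_j,\tau_{j+1}))\le\alpha$. Also $|\sigma|((\tau_j,\tau_{j+1}])\ge\alpha$ unless $\tau_{j+1}=t$. So $t$ is reached in at most $1+K/\alpha$ steps.

Fix $\tau=\tau_j$, and let $V(r)$ be the integral \eqref{eq:ctau} with $|\sigma|$ in place of $\sigma$. The integrand is nondecreasing in $r$. Hence $V$ is continuous and nondecreasing, $0\le V\le K$, and
\[
|c_\tau(r)-c_\tau(r')|\le|V(r)-V(r')|.
\]
Divide $(\tau_j,\tau_{j+1}]$ into at most $1+K/\alpha$ intervals $(t_1,t_2]$ on each of which $V$ increases by at most $\alpha$. On each of them Lemma \ref{lem:step} applies with $c=c_\tau(t_2)$.

Start from $d(0)=H(0)$. After at most $(1+K/\alpha)^2$ applications of the lemma one obtains $d(t)\le N'H(t)$, where $N'$ depends only on $N$, $M$, $L$ and $K$.

\textbf{Step 2: (iii) implies (i).} Fix $c\in\cC_K$. For $0<\eps<1$ consider the pulse
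\begin{equation}\label{eq:pulse}
w_\eps(t)=I^\gamma\big(k_{1-\gamma}1_{(\eps,\infty)}\big)(t)\,c=\beta(\{\theta:\theta t>\eps\})\,c.
\end{equation}
The measure $\sigma_\eps=\dot w_\eps dt$ lies in $\Sigma_o$ and tends weakly$^*$ to $c\delta_0$ as $\eps\to0$. Since $I^\gamma$ is injective, $\xi_{\sigma_\eps}=k_{1-\gamma}1_{(\eps,\infty)}c$. Thus $\cT^\eps=\cT_{\sigma_\eps}$ is given by
\begin{equation}\label{eq:Teps}
\cT^\eps y(s)=\int_{\{\theta s>\eps\}}R_\gamma((1-\theta)s)\,\Phi(y(\theta s))c\;\beta(d\theta).
\end{equation}

Fix $y_0,y_1\in\cX$. Constants may now depend on these functions, but not on $\eps$. Put $h_i=(I-\cT_{c\delta_0})y_i$. Then
\[
(I-\cT^\eps)y_i=h_i+e_i,\qquad\|e_i(s)\|\le C\beta(\{\theta:\theta s\le\eps\}).
\]
The errors $e_i$ are not uniformly small. They are removed by passing from $e_0$ to $e_1$ slowly in logarithmic time. For $p\in[0,1]$, Theorem \ref{thm:orig} provides $z_p\in\cX$ with
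\[
(I-\cT^\eps)z_p=h_0+e_0+p(e_1-e_0).
\]
Then $z_0=y_0$. By (iii),
\[
\|z_1-y_1\|_t\le N\|h_0-h_1\|_t,\qquad\|z_p-z_q\|_T\le C|p-q|.
\]
Let $p(s)$ be $0$ for $s\le\eps^{1/2}$, be $1$ for $s\ge\eps^{1/4}$, and be affine in $\log s$ in between. Then $|p(s)-p(\theta s)|\le4|\log\theta|/|\log\eps|$. The function $z(s)=z_{p(s)}(s)$ lies in $\cX$, and
\[
(I-\cT^\eps)z(s)-(I-\cT^\eps)y_0(s)=p(s)(e_1-e_0)(s)+(\cT^\eps z_{p(s)})(s)-(\cT^\eps z)(s).
\]
By \eqref{eq:Teps}, the norm of the right side is at most
\[
C\beta((0,\sqrt\eps\,])+\frac C{|\log\eps|}\int_0^1|\log\theta|\,\beta(d\theta).
\]
So (iii) gives $\|z-y_0\|_T\to0$ as $\eps\to0$. For fixed $s\in(0,t]$ and small $\eps$ one has $z(s)=z_1(s)$. Hence $\|y_0(s)-y_1(s)\|\le N\|h_0-h_1\|_t$. At $s=0$ this holds because $y_i(0)=h_i(0)$. Thus $c$ is $N$-stable.
\end{proof}

It remains to decide which impulses are stable. Call a map $\phi:E\to E$ \emph{regular} if it is Lipschitz from $E$ into $D(A)$ with the graph norm. In finite dimension every Lipschitz map is regular. Write
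\[
[e,f]_+=\lim_{\rho\to\infty}\big(\|\rho e+f\|-\rho\|e\|\big).
\]
In a Hilbert space, $[e,f]_+=\langle e,f\rangle/\|e\|$ for $e\ne0$.

\begin{theorem}\label{thm:criteria}
Let $c\in\R^m$ and $\phi=\Phi(\cdot)c$.
\begin{enumerate}[\rm(a)]
\item If $ML|c|<1$, then $c$ is stable.
\item Suppose that $\phi$ is regular, or that $\nu=1$ and $M=1$. If for some $\omega<1$
\begin{equation}\label{eq:osl}
[e-e',\phi(e)-\phi(e')]_+\le\omega\|e-e'\|\qquad(e,e'\in E),
\end{equation}
then $c$ is stable.
\item Suppose that $\phi(e)=Be+e_0$ is affine and regular. Then $c$ is stable if and only if $\spec(B)\cap\cZ_\gamma=\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma \ref{lem:T}(i).

\textbf{Step 1: for regular $\phi$ one may take $A=0$.} Let $\cT^0y=\cB\phi(y)$ on $(0,T]$ and $\cT^0y(0)=0$. Put $\mathcal E=\cT_{c\delta_0}-\cT^0$ and $d(s)=\|y_1-y_2\|_s$. By Lemma \ref{lem:kernel},
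\[
\|\mathcal Ey_1-\mathcal Ey_2\|_s\le C\,\mathcal Vd(s),\qquad\text{where }\mathcal Vf(s)=s^\mu\cB f(s).
\]
Suppose that one of $\cT_{c\delta_0}$, $\cT^0$ satisfies \eqref{eq:stable}. Let $H(t)$ be the norm on the right of \eqref{eq:stable} for the other. Then $d\le NH(t)+NC\,\mathcal Vd$ on $(0,t]$. Now
\[
\mathcal V^n1(s)=s^{n\mu}\prod_{j=0}^{n-1}\hat b(j\mu),\qquad\hat b(j\mu)\to0\quad(j\to\infty).
\]
So the inequality can be iterated, and it gives $d(t)\le C'H(t)$. Hence the two operators satisfy \eqref{eq:stable} simultaneously.

\textbf{Step 2: proof of (b).} The operator $\cT^0$ corresponds to a Caputo system of order $\gamma$ with $Q\equiv I$. Compactness is not used in this step, so it suffices to treat $\nu=1$, $\gamma=\mu$, $M=1$. One may assume $\omega\ge0$.

For $\rho>0$, let $Q_\mu^\rho$ and $q_\rho$ be the kernels \eqref{eq:Q} built from the semigroups $e^{-\rho t}Q(t)$ and $e^{-\rho t}$. Then $\|Q_\mu^\rho\|\le q_\rho$. Comparing Laplace transforms gives
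\[
Q_\mu=Q_\mu^\rho+\rho\,Q_\mu^\rho*Q_\mu,\qquad k_\mu=q_\rho+\rho\,k_\mu*q_\rho.
\]
Let $F\in L^1(J,E)$ and $z=Q_\mu*F$. The first identity gives $\|z\|\le q_\rho*\|\rho z+F\|$. Apply the positive operator $I+\rho I^\mu$ and use the second identity to get
\[
\|z\|\le I^\mu\big(\|\rho z+F\|-\rho\|z\|\big).
\]
Letting $\rho\to\infty$ yields $\|z\|\le I^\mu[z,F]_+$ almost everywhere.

Take $F=k_{1-\mu}(\phi(y_1)-\phi(y_2))$. Then $z=\cT_{c\delta_0}y_1-\cT_{c\delta_0}y_2$ is continuous on $(0,T]$. Put $h=y_1-y_2-z$. Since $\|\phi(y_1)-\phi(y_2+z)\|\le L|c|\,\|h\|$, condition \eqref{eq:osl} gives
\[
[z,F]_+\le k_{1-\mu}\big(\omega\|z\|+L|c|\,\|h\|\big).
\]
Therefore $\|z\|_t\le\omega\|z\|_t+L|c|\,\|h\|_t$. This is \eqref{eq:stable} with $N=1+L|c|/(1-\omega)$.

\textbf{Step 3: proof of (c).} Complexify $E$ and use the variable $\log t$. On differences, $I-\cT^0$ becomes convolution with $\delta_0-Bb$ on $(-\infty,\log T]$.

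The Paley--Wiener theorem \cite[Theorem 2.4.1]{GLS} states that $\delta_0-\kappa b$ is invertible in the convolution algebra $\mathbb C\delta_0\oplus L^1(0,\infty)$ if and only if $1-\kappa\hat b(z)\ne0$ for $\re z\ge0$. This means $\kappa\notin\cZ_\gamma$. So $\mathbb C\setminus\cZ_\gamma$ is open, and the inverse is holomorphic in $\kappa$ there. If this set contains $\spec(B)$, take a cycle that surrounds $\spec(B)$ within it, and put
\[
\mathcal G=\frac1{2\pi i}\oint(\kappa-B)^{-1}(\delta_0-\kappa b)^{-1}\,d\kappa .
\]
Since $\delta_0-Bb=(\delta_0-\kappa b)+(\kappa-B)b$, Cauchy's theorem gives $\mathcal G*(\delta_0-Bb)=\delta_0$. Convolution with $\mathcal G$ is causal and bounded in the supremum norm, so $c$ is stable.

Conversely, let $\kappa=1/\hat b(z)\in\spec(B)$ with $\re z\ge0$. The operator $B$ is compact, because $A$ has compact resolvent. So $\kappa$ has an eigenvector $e$. The bounded function $y(t)=t^ze$ satisfies $y=\cB By$ on $(0,T]$. Its real or imaginary part, set equal to $0$ at $t=0$, violates \eqref{eq:stable} for $\cT^0$ when compared with the zero function.
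\end{proof}

\begin{remark}
The set $\cZ_\gamma$ contains $[1,\infty)$. By (b) and (c) with $E=\mathbb C$, it lies in $\{\re\kappa\ge1\}$. Since $1/\hat b(z)\sim\Gamma(1-\gamma)z^\gamma$, it opens at infinity like the sector $|\arg\kappa|\le\gamma\pi/2$ of Matignon's stability theorem \cite{Matignon}. In particular, nilpotent and skew-symmetric matrices give stable impulses of every size.
\end{remark}

\begin{remark}\label{rem:gradient}
Suppose that $\theta c$ is stable for all $\theta\in[0,1]$, with common constant $N$. Apply \eqref{eq:shift} to constant functions and let $t\downarrow\tau$. This gives
\begin{equation}\label{eq:expansive}
\|e-e'\|\le N\,\|(e-\theta\phi(e))-(e'-\theta\phi(e'))\|\qquad(e,e'\in E,\ 0\le\theta\le1).
\end{equation}
Suppose further that $E$ is a Hilbert space and that $\phi$ has a self-adjoint G\^ateaux derivative everywhere. Then each spectral value $s$ of $\phi'(e)$ satisfies $|1-\theta s|\ge1/N$ for all $\theta\in[0,1]$, so $s\le1-1/N$. Hence for such gradient fields, condition \eqref{eq:osl} is also necessary for the stability of the segment $[0,c]$.
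\end{remark}

\section{Relaxed fractional impulsive control systems}

The set $U_r$ carries the weak$^*$ topology of $L^1(J,C(\Lambda))^*$. It is compact and metrizable, and $U_o$ is dense in it \cite[Section IV.2]{Warga-book}. If $v_n\to v$ and $\psi\in L^1(J,C(\Lambda,E))$, then
\begin{equation}\label{eq:young}
\Big\|\int_J\int_\Lambda\psi(t,\eta)\,(v_n(t)-v(t))(d\eta)\,dt\Big\|\to0,
\end{equation}
because finite sums of scalar functions times fixed vectors are dense in that space.

The set $\Sigma_r$ is compact and metrizable in the weak$^*$ topology of $C(J,\R^m)^*$. Every $\sigma\in\Sigma_r$ is the limit of measures $\sigma_n\in\Sigma_o$ with $|\sigma_n|(J)\le|\sigma|(J)$. To obtain them, divide $J$ into $n$ equal intervals and spread the mass of each uniformly over it.

The subsections below answer the following questions.
\begin{enumerate}[(1)]
\item Which equation do limits of ordinary trajectories satisfy?
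\item Is its solution unique, and how does it jump?
\item Is every relaxed trajectory such a limit?
\item Is the relaxed minimum attained, and does it equal $m_o$?
\item How is the theory related to graph completions?
\end{enumerate}

\subsection{Bounds and existence for the relaxed system}

\begin{lemma}\label{lem:bound}
If $\Phi$ is bounded or $H(S)$ holds, then every relaxed trajectory satisfies $\|y\|_T+\|x\|_{L^1}\le C$.
\end{lemma}

\begin{proof}
For bounded $\Phi$, use \eqref{eq:T} and \eqref{eq:tail} with $\eps=T$. Under $H(S)$, apply Theorem \ref{thm:freeze}(ii) to $y$ and the zero function. With $d(t)=\|y\|_t$, equations \eqref{eq:main} and \eqref{eq:D} give
\[
d(t)\le N\|\cD y+\cT_\sigma0\|_t\le C+CI^\mu d(t).
\]
Now use \eqref{eq:gronwall}, and then \eqref{eq:tail}.
\end{proof}

\begin{theorem}\label{thm:limit}
Suppose that $\Phi$ is bounded or that $H(S)$ holds. Let $(v_n,\sigma_n)\to(v,\sigma)$ in $U_r\times\Sigma_r$, and let $(x_n,y_n)$ be corresponding trajectories. Then a subsequence converges in $L^1(J,E)^2$ to a trajectory $(x,y)$ for $(v,\sigma)$. Along it, $y_n(t)\to y(t)$ at every $t$ such that
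\begin{equation}\label{eq:nc}
\lim_{\eps\to0}\limsup_{n\to\infty}|\sigma_n|([t-\eps,t))=0.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:bound}, the functions $F_n=G(\cdot,x_n)v_n+\Phi(y_n)\xi_{\sigma_n}$ are bounded in $L^1(J,E)$. By Lemma \ref{lem:kernel}, a subsequence of $(x_n,y_n)$ converges in $L^1$ and almost everywhere to some $(x,y)$ with $y\in\cX$. Put $F=G(\cdot,x)v+\Phi(y)\xi_\sigma$. Then $F_n-F=F_n'+F_n''$, where
\begin{align*}
F_n'&=(G(\cdot,x_n)-G(\cdot,x))v_n+\Phi(y_n)(\xi_{\sigma_n}-\xi_\sigma)+(\Phi(y_n)-\Phi(y))\xi_\sigma,\\
F_n''&=G(\cdot,x)(v_n-v).
\end{align*}
By $H(g)$, Lemma \ref{lem:T}(iv) and dominated convergence, $F_n'\to0$ in $L^1$. Let $a=\mu$ or $a=\gamma$. By \eqref{eq:young}, $(Q_a*F_n'')(t)\to0$ wherever $I^a(1+\|x\|)(t)$ is finite. By domination the convergence also holds in $L^1$. So \eqref{eq:x} and \eqref{eq:y} hold almost everywhere. After $y$ is replaced by $\cD y+\cT_\sigma y$, which changes it only on a null set, $(x,y)$ is a trajectory.

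Now $y_n(t)-y(t)=\int_0^tQ_\gamma(t-r)(F_n-F)(r)\,dr$ for every $t$. The integral over $r<t-\eps$ tends to $0$ by the same arguments, since the kernel is bounded there. If \eqref{eq:nc} holds, then \eqref{eq:tail} and Lemma \ref{lem:T}(iii) show that the upper limit in $n$ of the remaining part tends to $0$ with $\eps$.
\end{proof}

\begin{corollary}\label{cor:exist}
If $\Phi$ is bounded or $H(S)$ holds, then every $(v,\sigma)\in U_r\times\Sigma_r$ has a trajectory.
\end{corollary}

\begin{proof}
Approximate $\sigma$ from $\Sigma_o$ and apply Theorems \ref{thm:orig} and \ref{thm:limit}.
\end{proof}

\subsection{Uniqueness and the jump law}

\begin{theorem}\label{thm:jump}
Let $(v,\sigma)\in U_r\times\Sigma_r$.
\begin{enumerate}[\rm(1)]
\item If $\sigma(\{\tau\})$ is stable for every $\tau<T$, then there is at most one trajectory.
\item Let $\tau<T$ and $c=\sigma(\{\tau\})$, and suppose that $\theta c$ is stable for all $\theta\in[0,1]$. Then along any trajectory the limit $y(\tau^+)$ exists, and it is the unique solution of
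\begin{equation}\label{eq:jump}
y(\tau^+)=y(\tau^-)+\Phi(y(\tau^+))\,c,
\end{equation}
where $y(0^-)=x_0$.
\end{enumerate}
Under $H(S)$, both conclusions hold for every relaxed control.
\end{theorem}

\begin{proof}
(1) Let $y_1,y_2$ solve \eqref{eq:main}. Put $d(t)=\|y_1-y_2\|_t$ and $\tau=\sup\{t:d(t)=0\}$. By left continuity $d(\tau)=0$. Suppose that $\tau<T$, and let $c=\sigma(\{\tau\})$. As $r\downarrow\tau$, one has $c_\tau(r)\to c$ and $|\sigma|((\tau,r))\to0$. So Lemma \ref{lem:step} applies with $t_1=\tau$ and any $t_2$ close enough to $\tau$. Together with \eqref{eq:D}, it gives
\[
d(t_2)\le2NC\,I^\mu d(t_2)\le2NC\,k_{1+\mu}(t_2-\tau)\,d(t_2).
\]
Hence $d(t_2)=0$ for some $t_2>\tau$, a contradiction.

(2) Let $\phi=\Phi(\cdot)c$. By \eqref{eq:expansive}, each map $I-\theta\phi$ with $\theta\in[0,1]$ is injective. If it is onto, its inverse is $N$-Lipschitz. The contraction principle then shows that $I-\theta'\phi$ is onto whenever $NL|c|\,|\theta-\theta'|<1$. Starting from $\theta=0$, one finds that $I-\phi$ is a bijection. Let $e$ be the solution of $e-\phi(e)=y(\tau)=y(\tau^-)$.

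The function
\[
(I-\cT_{c\delta_\tau})y=\cD y+\cT_{\sigma-c\delta_\tau}y
\]
is continuous at $\tau$, where its value is $y(\tau)$. For the constant function $e$, strong continuity of $R_\gamma$ gives $(I-\cT_{c\delta_\tau})e\,(t)\to e-\phi(e)=y(\tau)$ as $t\downarrow\tau$. By \eqref{eq:shift}, $y(t)\to e$.
\end{proof}

\begin{remark}\label{rem:usual}
Let $\sigma=c\delta_\tau$. The customary formula, as in \cite{FZW,RS}, is
\begin{equation}\label{eq:usual}
x=Q_\lambda x_0+Q_\lambda(\cdot-\tau)\psi+Q_\mu*(G(\cdot,x)v)
\end{equation}
with a jump $\psi\in E$. \emph{A relaxed trajectory satisfies \eqref{eq:usual} if and only if $\Phi(y(t))c=\psi$ for all $t\in(\tau,T]$.}

Indeed $Q_\lambda=Q_\mu*k_{1-\gamma}$, so \eqref{eq:usual} means that $Q_\mu*f=0$ for $f=k_{1-\gamma}(\cdot-\tau)(\Phi(y)c-\psi)$. With $R=(I-A)^{-1}$, Laplace transforms give $RQ_\mu=k_\mu R+AR\,(k_\mu*Q_\mu)$. So $Q_\mu*f=0$ implies $I^\mu Rf=0$, and hence $f=0$.

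Thus \eqref{eq:usual} is the correct limit for state-independent fields. For other fields an impulse continues to act on the later states, and in general no choice of $\psi$ reproduces the limit.
\end{remark}

\subsection{Approximation of trajectories}

\begin{theorem}\label{thm:approx}${}$
\begin{enumerate}[\rm(1)]
\item Assume $H(S)$. Then each $(v,\sigma)\in U_r\times\Sigma_r$ has exactly one trajectory. If $(v_n,\sigma_n)\to(v,\sigma)$, then $(x_n,y_n)\to(x,y)$ in $L^1(J,E)^2$, and $y_n(t)\to y(t)$ at every $t$ satisfying \eqref{eq:nc}. The set of trajectories of $(P_r)$ is compact in $L^1(J,E)^2$ and is the closure of the set of trajectories of $(P_o)$.
\item Assume instead that $\Phi$ is bounded, with $K$ arbitrary. Then the same existence, uniqueness and convergence hold at every $(v,\sigma)$ such that the atoms of $\sigma$ are stable, for any choice of trajectories $(x_n,y_n)$.
\end{enumerate}
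\end{theorem}

\begin{proof}
Existence and uniqueness follow from Corollary \ref{cor:exist} and Theorem \ref{thm:jump}. By Theorem \ref{thm:limit}, every subsequence of $(x_n,y_n)$ has a further subsequence that converges to the unique trajectory in the stated sense. So the whole sequence converges. Under $H(S)$ the trajectory is therefore a continuous function on the compact space $U_r\times\Sigma_r$, in which $U_o\times\Sigma_o$ is dense.
\end{proof}

For bilinear systems, stability is necessary for the mere existence of limits. No other concept of impulsive solution can therefore give a weak$^*$ continuous extension in a larger range.

\begin{theorem}\label{thm:bilinear}
Let $E$ be finite dimensional, $A=0$, $g=0$ and $\Phi(y)c=B(c)y$, where $B(c)=\sum c_iB_i$ with arbitrary matrices $B_i$. The following are equivalent.
\begin{enumerate}[\rm(i)]
\item $\spec B(c)\cap\cZ_\gamma=\emptyset$ for every $c\in\cC_K$.
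\item For every $x_0$ and every sequence in $\Sigma_o$ that converges in $\Sigma_r$, the corresponding $y_n$ converge in $L^1(J,E)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorems \ref{thm:criteria}(c) and \ref{thm:approx} show that (i) implies (ii).

Assume (ii). By linearity it also holds for complex $x_0$. Let $c\in\cC_K$ and $B(c)x_0=\kappa x_0$ with $x_0\ne0$, and use the pulses \eqref{eq:pulse}. By \eqref{eq:Teps}, the trajectory is $y_\eps(t)=Y(\log(t/\eps))x_0$ for $t>\eps$, where
\[
Y(s)=1+\kappa\int_0^sb(r)Y(s-r)\,dr.
\]
The solution $Y$ is exponentially bounded. So for large $\re z$,
\begin{equation}\label{eq:laplace}
(1-\kappa\hat b(z))\,z\hat Y(z)=1.
\end{equation}
By (ii), $y_\eps$ converges along every sequence $\eps\to0$. Hence $Y(\cdot+s)$ converges in $L^1(0,1)$ as $s\to\infty$. The limit is invariant under translations, so it is a constant $Y_\infty$. Consequently
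\[
\int_0^\infty e^{-\rho s}|Y(s)-Y_\infty|\,ds=o(1/\rho)\qquad(\rho\downarrow0),
\]
and \eqref{eq:laplace} extends to $\re z>0$.

Suppose that $\kappa\hat b(z_0)=1$ with $\re z_0\ge0$, and put $z=z_0+\rho$. Then $1-\kappa\hat b(z)=O(\rho)$ and $z\hat Y(z)=o(1/\rho)$. This contradicts \eqref{eq:laplace}. Hence $\kappa\notin\cZ_\gamma$.
\end{proof}

\subsection{Optimal impulsive controls and the relaxation theorem}

\begin{hypothesis}
$H(L)$: The integrand $\mathcal L$ is measurable in $t$ and continuous in $(x,y,\eta)$, and $|\mathcal L(t,x,y,\eta)|\le\mathfrak a(t)+C(\|x\|+\|y\|)$ with $\mathfrak a\in L^1(J)$.
\end{hypothesis}

\begin{theorem}\label{thm:relax}
Under $H(S)$ and $H(L)$, the problem $(P_r)$ has an optimal control, and $m_o=m_r$.
\end{theorem}

\begin{proof}
Let $(v_n,\sigma_n)\to(v,\sigma)$. By Theorem \ref{thm:approx} and the compactness of $\Lambda$,
\[
\sup_{\eta\in\Lambda}|\mathcal L(\cdot,x_n,y_n,\eta)-\mathcal L(\cdot,x,y,\eta)|\to0
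\]
in measure. By $H(L)$ and Vitali's theorem, the convergence holds in $L^1(J)$. Since $\mathcal L(\cdot,x,y,\cdot)\in L^1(J,C(\Lambda))$, the integral in \eqref{eq:cost} is continuous on $U_r\times\Sigma_r$. The term $\kappa_0|\sigma|(J)$ is lower semicontinuous. So $\mathcal J$ attains its minimum at some $(v,\sigma)$.

Choose $(u_n,\sigma_n)\in U_o\times\Sigma_o$ converging to this control, with $|\sigma_n|(J)\le|\sigma|(J)$. Then
\[
m_r\le m_o\le\limsup_{n\to\infty}\mathcal J(u_n,\sigma_n)\le\mathcal J(v,\sigma)=m_r.\qedhere
\]
\end{proof}

\begin{remark}
If the measures are required to be supported in $[0,T_0]$ with $0<T_0<T$, then \eqref{eq:nc} holds at $t=T$. The same proof then allows a continuous terminal cost $\Psi(y(T))$.
\end{remark}

\subsection{Transition to graph completions}

The graph completion endpoint of a pulse and the implicit jump \eqref{eq:jump} turn out to be the initial value and an equilibrium of one differential equation.

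\begin{theorem}\label{thm:cross}
Let $E$ be finite dimensional, $A=0$, $g=0$ and $\Phi$ bounded. Let $W$ be a Lipschitz input with $W=c$ on $[1,\infty)$, and let $\dot Y_0=\Phi(Y_0)\dot W$, $Y_0(0)=x_0$. Let $y$ be the trajectory for $w(t)=W(t/\eps)$. If $\eps\to0$ and $\gamma\to1$ with $(1-\gamma)|\log\eps|\to s\in[0,\infty)$, then $y(t)\to Z(s)$ for every $t\in(0,T]$, where
\[
Z'=x_0+\Phi(Z)c-Z,\qquad Z(0)=Y_0(1).
\]
\end{theorem}

\begin{proof}
Put $\alpha=1-\gamma$ and $\xi=I^\alpha\dot W$. By scaling, $y(t)=Y(t/\eps)$, where $Y=x_0+I^\gamma(\Phi(Y)\xi)$. On $[0,2]$, $\xi$ is uniformly bounded, and $\xi\to\dot W$ and $k_\gamma\to1$ in $L^1$. Hence $Y=x_0+I^1(\Phi(Y)\dot W)+o(1)$ uniformly there. Gronwall's lemma gives $Y(2)\to Y_0(1)$.

For $t\ge2$ let $U(t)=x_0+k_\gamma(t)\int_0^t\Phi(Y)\xi\,dr$. Since $k_\gamma(t-r)\ge k_\gamma(t)$,
\begin{align*}
\|Y(t)-U(t)\|&\le C\int_0^t\big(k_\gamma(t-r)-k_\gamma(t)\big)I^\alpha|\dot W|(r)\,dr\\
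&=C\int_0^1\Big(1-\frac{(1-r/t)^\alpha}{\Gamma(1-\alpha)\Gamma(1+\alpha)}\Big)|\dot W(r)|\,dr=O(\alpha).
\end{align*}
Also $\xi(t)=k_\alpha(t)(c+O(1/t))$ and $tk_\gamma(t)k_\alpha(t)=\pi^{-1}\sin\pi\alpha$. Differentiating $U$ therefore gives
\[
\alpha^{-1}tU'(t)=x_0+\Phi(U)c-U+O(\alpha+1/t).
\]
In the variable $p=\alpha\log(t/2)$ the left side is $dU/dp$. The error term has integral $O(\alpha)$ over bounded intervals of $p$. So $U\to Z$ locally uniformly in $p$. Finally, the time $t/\eps$ corresponds to $p=\alpha\log(t/(2\eps))$, which tends to $s$.
\end{proof}

\section{Illustration}

\begin{enumerate}[(1)]
\item \emph{A parabolic system.} Let $E=L^2(0,\pi)$, $p\in E$ and $0\le q\in L^\infty(0,\pi)$. Consider
\[
\left\{\begin{array}{l}
{}^{C}\!D^\mu_{0+}x=\partial_\zeta^2x+u(t)\sin x+p(\zeta)\,{}^{C}\!D^\mu_{0+}w_1-q(\zeta)\,x\,{}^{C}\!D^\mu_{0+}w_2,\\[2pt]
x(t,0)=x(t,\pi)=0,\qquad u(t)\in\{-1,1\}.
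\end{array}\right.
\]
The inputs model stocking and harvesting, and the two fields do not commute if $pq\ne0$. The heat semigroup is compact with $M=1$. For $\cC=[0,\infty)^2$, condition \eqref{eq:osl} holds with $\omega=0$. So Theorems \ref{thm:approx} and \ref{thm:relax} apply for every $K$. However the two pulses are interlaced, the limit jumps by the rule
\[
x(\tau^+,\zeta)=\frac{x(\tau^-,\zeta)+c_1p(\zeta)}{1+c_2q(\zeta)}.
\]
For $\cC=\R^2$, Theorem \ref{thm:criteria}(b) and Remark \ref{rem:gradient} show that $H(S)$ holds exactly when $K\|q\|_\infty<1$.

\item \emph{The type must be positive.} Let $E=\R^2$, $A=0$, $g=0$, $x_0=0$ and $\Phi(y)c=(c_1,y^1c_2)$. The linear part is nilpotent, so all impulses are stable. Apply unit impulses in the two channels at the times $0$ and $\eps$. By \eqref{eq:intro}, for $t>\eps$,
\[
y^2(t)=\begin{cases}1&\text{if channel 1 acts first,}\\ 1-\beta((0,\eps/t))&\text{if channel 2 acts first.}\end{cases}
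\]
The order is thus forgotten at the rate $(\eps/t)^{1-\gamma}$. For $\nu=0$ one has $\gamma=1$, and the system is $\dot y=\Phi(y)\dot w$. Two disjoint short pulses then give $y^2=1$ or $y^2=0$ according to their order, although the inputs have the same limit. Rescaling the pulses shows that Theorem \ref{thm:approx} fails for $\nu=0$ and every $K>0$.

\item \emph{The threshold is sharp.} Let $E=\R$, $A=0$, $g=0$, $\Phi(y)=y$, $x_0=0$ and $\cC=[0,\infty)$. Take $\mathcal L=|y-1|$ and $\kappa_0=0$. All ordinary trajectories vanish, so $m_o=T$. For $K<1$, Theorem \ref{thm:relax} gives $m_r=T$. For $K=1$, the measure $\delta_0$ admits the trajectory with $y=1$ on $(0,T]$, so $m_r=0$. Hence $H(S)$ cannot be omitted from Theorem \ref{thm:relax}, and the strict inequalities in Theorem \ref{thm:criteria}(a) and (b) cannot be weakened.
\end{enumerate}

\section{Concluding remarks}

For Hilfer systems of positive type, impulses need not be postulated. They arise by relaxation, and when they are stable the result is a closed and well-posed system with an implicit jump law and no graph completion. Stability of single impulses takes the place that commutativity holds in the integer order theory.

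Three cases are not settled here. For unstable impulses and bounded $\Phi$, all limits still solve \eqref{eq:Pr}, but it is not determined which solutions are limits. A pulse that concentrates at the terminal time has no time to forget its shape, so terminal costs then need a separate analysis. Finally, for $\nu<1$ the fields were taken to depend on $y=I^{1-\lambda}x$, and fields that depend on the unbounded state $x$ are not covered.

\end{document}
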